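# Exact minimax prediction risk in robust functional logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies prediction under a functional logistic regression model when the sample may contain outliers. For a slope of smoothness $r$, the known bound on the squared prediction error of robust estimators is $n^{-2r/(2r+1)}\log n$. We show that a penalized weighted $M$-estimator attains $n^{-(2r+1)/(2r+2)}$ under fewer assumptions. We then determine the minimax risk over Sobolev ellipsoids, with its exact constant, for every light-tailed covariate law, up to an additive term $n^{-1+o(1)}$. It is attained without knowledge of that law. Because the Fisher information depends on the parameter, the answer differs in general from Pinsker's: for Gaussian covariates, the least favourable prior acquires a nonzero mean once the radius exceeds an explicit threshold. For predicted probabilities we also find the least favourable covariate law, and with it the optimal constant in front of $n^{-(2r+1)/(2r+2)}$.

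**Keywords:** Functional Data Analysis; Logistic Regression; Minimax Constants; Robust Estimation

**AMS Subject Classification:** 62F35; 62G20; 62C20

## 1 Introduction

Curves such as spectra, price profiles or physiological signals are often used to predict a binary outcome. The usual model (James, 2002; Cardot and Sarda, 2005) relates a response $y\in\{0,1\}$ to a covariate $X\in L^2([0,1])$ through
$$\mathbb P(y=1\mid X)=F(\eta_{\theta_0}(X)),\qquad \eta_\theta(x)=\alpha+\langle x,\beta\rangle,\qquad \theta=(\alpha,\beta),\tag{1}$$
where $F(t)=1/(1+e^{-t})$.

Likelihood fits of this model are vulnerable to mislabelled responses attached to atypical curves. For Euclidean covariates, Bianco and Yohai (1996) and Croux and Haesbroeck (2003) dealt with this problem by bounding the deviance and adding weights. Boente and Valdora (2023) extended these weighted $M$-estimators to (1) by restricting the slope to a $k$-dimensional space $\mathcal M_k$. For a weight function $w$, they measure accuracy by
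$$\pi_{\mathbb P}^2(\theta,\theta_0)=\mathbb E\,w(X)[F(\eta_\theta(X))-F(\eta_{\theta_0}(X))]^2,\qquad \widetilde\pi_{\mathbb P}^2(\theta,\theta_0)=\mathbb E\,w(X)[\eta_\theta(X)-\eta_{\theta_0}(X)]^2 .$$
If $\beta_0$ lies within $O(k^{-r})$ of $\mathcal M_k$, their main result (Theorem 3.3) gives, for the best choice of $k$,
$$\widetilde\pi_{\mathbb P}^2(\widehat\theta,\theta_0)=O_{\mathbb P}\big(n^{-2r/(2r+1)}\log n\big).\tag{2}$$
Kalogridis (2023) obtains the same order for penalized divergence estimators with bounded covariates. We know of no better bound for robust estimators in this model.

Faster rates are known when robustness is not required. In the functional linear model, Crambes et al. (2009) found that summability of the covariance eigenvalues is worth half a derivative, and the exponent $(2r+1)/(2r+2)$ originates there; see also Cai and Yuan (2012). For generalized models, minimax rates under spectral conditions are given by Dou et al. (2012) for the slope, and by Du and Wang (2014) and the preprint arXiv:2612.26656 for prediction. These results leave the constant undetermined.

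Exact constants go back to Pinsker (1980). Meister (2011) derived them for functional linear regression, and Efromovich (2013) gave local sharp bounds for Bernoulli regression on Euclidean covariates. For linear models with an arbitrary random design, Pathak et al. (2024) characterized the minimax risk up to a constant factor, through a supremum over Gaussian priors.

We improve (2) in three steps.

1. Under a subset of the assumptions behind (2), a penalized version of the weighted $M$-estimator has rate $n^{-(2r+1)/(2r+2)}$ (Theorem 3.1). For $r=2$, this replaces $n^{-4/5}\log n$ by $n^{-5/6}$.
2. Our main result, Theorem 3.2, gives the exact minimax risk over Sobolev ellipsoids for both losses. Nothing is assumed about the eigenvalues or eigenfunctions of the covariance operator. In contrast with the linear model, the least favourable prior may spend part of the smoothness budget on a mean that lowers the Fisher information.
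3. We compute this risk for Gaussian covariates (Corollary 3.3) and for the least favourable covariate law (Corollary 3.4). The latter shows that the rate in Theorem 3.1 is optimal and provides its constant.

All the upper bounds allow for gross errors. Section 2 defines the estimators, Section 3 states the results and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 The estimators

We write $\|\cdot\|$ for the Hilbert norm of $\mathbb H=\mathbb R\times L^2([0,1])$, and put $Z=(1,X)$, $z=(1,x)$ and
$$\lambda_n=n^{-(2r+1)/(2r+2)} .$$
The data follow the gross-error model. Each of $n$ independent observations from (1) is replaced, independently and with probability $\epsilon=\epsilon_n\ge0$, by a draw from an arbitrary law $Q$. Losses always refer to the uncontaminated law $P_X$ of $X$. All optimizers are chosen measurably.

### 2.1 Penalized weighted $M$-estimators

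Let $d(y,t)=-y\log F(t)-(1-y)\log(1-F(t))$. Given a bounded function $\rho$ with derivative $\psi$, the loss of Bianco and Yohai (1996) is
$$\phi(y,t)=\rho(d(y,t))+G(F(t))+G(1-F(t)),\qquad G(t)=\int_0^t\psi(-\log u)\,du .$$
Let $L_n(\theta)=n^{-1}\sum_i w(X_i)\phi(y_i,\eta_\theta(X_i))$, and let $L(\theta)$ be its expectation under (1).

Take any linear spaces $\mathcal M_k\subset L^2([0,1])$ with $\dim\mathcal M_k\le k$, not necessarily nested. Instead of selecting one of them, we penalize the distance to all of them:
$$J(\theta)=\max\Big\{\|\theta\|,\ \sup_{k\ge1}k^r\operatorname{dist}(\beta,\mathcal M_k)\Big\},\qquad \widehat\theta\in\operatorname*{argmin}_{\theta\in\mathbb H}\ \{L_n(\theta)+\lambda_nJ^2(\theta)\}.\tag{3}$$
A minimizer exists because the sets $\{J\le R\}$ are compact.

### 2.2 A sharp estimator over Sobolev ellipsoids

Let $\{B_j\}$ be an orthonormal basis of $L^2([0,1])$. For $\beta=\sum_jb_jB_j$, define
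$$\|\theta\|_r^2=\alpha^2+\sum_{j\ge1}j^{2r}b_j^2,\qquad \Theta=\{\theta:\|\theta\|_r\le R\}.$$
We identify $\theta$ with the sequence $(\alpha,(j^rb_j)_{j\ge1})\in\ell^2$ and put $U=(1,(j^{-r}\langle X,B_j\rangle)_{j\ge1})$. With $|\cdot|$ the norm of $\ell^2$, we have $\eta_\theta(X)=U^\top\theta$, $|\theta|=\|\theta\|_r$ and $|U|\le\|Z\|$.

Let $H$ be either $F$ or the identity, and set
$$\pi_H^2(\theta,\theta_0)=\mathbb E[H(\eta_\theta(X))-H(\eta_{\theta_0}(X))]^2 .$$
The two choices give $\pi_{\mathbb P}$ and $\widetilde\pi_{\mathbb P}$ with $w\equiv1$. For nonnegative operators $\Omega$ and $I$ on $\ell^2$, with $\Omega$ of finite rank, let
$$M(\Omega,I)=\Omega^{1/2}(\mathrm{Id}+n\,\Omega^{1/2}I\,\Omega^{1/2})^{-1}\Omega^{1/2}.$$
This is the posterior covariance in a Gaussian experiment with prior covariance $\Omega$ and information $nI$. We also write $\|v\|_W^2=v^\top Wv$ and $\varrho_c=R^2-\|c\|_r^2$.

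Fix $0<\gamma\le1/10$ and $\tau\ge1$, and put $K=4e^{R\tau}$, $\delta=\gamma^2/K$, $n_2=\lceil\gamma n\rceil$ and $n_1=n-n_2$. The estimator $\widehat\theta_{\gamma,\tau}$ is built in three steps.

**Step 1: cells.** Let $k_0=\lceil(2R\tau/\delta)^{1/r}\rceil$. Let $\mathcal C$ consist of the points of $\Theta$ for which $b_j=0$ when $j>k_0$ and $\alpha,b_1,\dots,b_{k_0}$ are integer multiples of $\delta/(2\tau\sqrt{k_0+1})$. For $c\in\mathcal C$, define the compact convex set
$$\Theta_c=\{\theta\in\Theta:\ \|\theta-c\|\le\delta/\tau,\ \ \|\theta-c\|_r^2\le\varrho_c\}.$$
These sets cover $\Theta$. To see this, truncate $\theta$ at $k_0$ and round its coefficients towards zero. The resulting $c$ satisfies $\|\theta-c\|\le\delta/\tau$ and $\|c\|_r^2+\|\theta-c\|_r^2\le\|\theta\|_r^2$.

**Step 2: a fit in each cell.** We use hard rejection weights, keeping the indices $\mathcal T=\{i\le n_1:\|Z_i\|\le\tau\}$. Let $\mathcal E=\operatorname{span}\{U_i:i\in\mathcal T\}$. For $c\in\mathcal C$, put
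$$\widehat W=\frac1n\sum_{i\in\mathcal T}H'(\eta_c(X_i))^2U_iU_i^\top,\qquad \widehat I=\frac1n\sum_{i\in\mathcal T}F'(\eta_c(X_i))U_iU_i^\top .$$
Let $\widehat\Omega$ maximize $\operatorname{tr}[\widehat WM(\Omega,\widehat I)]$ among the nonnegative operators on $\mathcal E$ with trace at most $\varrho_c$. Let $d_i$ be the $C^2$ function that equals $d(y_i,\eta_c(X_i)+t)$ for $|t|\le\delta$ and is quadratic on each side of that interval. Solve the convex problem
$$\widetilde a=\operatorname*{argmin}_{a\in\mathcal E}\Big\{\sum_{i\in\mathcal T}d_i(U_i^\top\widehat\Omega^{1/2}a)+\tfrac12|a|^2\Big\},\qquad \widetilde h=\widehat\Omega^{1/2}\widetilde a .$$
Let $\widehat\theta_c$ be a point of $\Theta_c$ nearest to $c+\widetilde h$ in the seminorm $\|\cdot\|_{\widehat W}$. Write $\widehat\eta_c=\eta_{\widehat\theta_c}$ and $p_c=F(\widehat\eta_c)$.

**Step 3: combining the cells.** Let $q_{cc'}=(H(\widehat\eta_c)-H(\widehat\eta_{c'}))/(p_c-p_{c'})$, read as $H'/F'$ when the two fits coincide. Define
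$$\mathsf T(c,c')=\frac1{n_2}\sum_{i>n_1}\mathbb 1_{\{\|Z_i\|\le\tau\}}\,q^2_{cc'}(X_i)\big[(y_i-p_c(X_i))^2-(y_i-p_{c'}(X_i))^2\big].$$
This matrix is antisymmetric. By von Neumann's minimax theorem, some probability vector $\mu$ satisfies
$$\sum_c\mu_c\mathsf T(c,c')\le0\quad\text{for all }c'\in\mathcal C.\tag{4}$$
When $H=F$, we take for $\mu$ the point mass at a fit with the smallest residual sum of squares over the observations entering $\mathsf T$. Finally, set $\widehat\theta_{\gamma,\tau}=\sum_c\mu_c\widehat\theta_c$.

The choice of $\widehat\Omega$ follows the duality between minimax and Bayes linear estimators (Pilz, 1986). Selection by pairwise tests is classical (Birgé, 2006), and (4) defines a maximal lottery in the sense of Fishburn (1984). The lottery is useful for $H=\mathrm{id}$, where the comparisons need not be transitive.

## 3 Consistency results

### 3.1 Rates of consistency

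We consider the following assumptions.

**A1** $\rho$ is bounded and continuously differentiable with $\rho(0)=0$. Its derivative $\psi$ is bounded and nonnegative, and $\psi\ge A_0>0$ on $(0,\log2)$.

**A2** $0\le w\le1$ and $\sigma_w^2=\mathbb E\,w(X)\|Z\|^2<\infty$.

**A3** $\operatorname{dist}(\beta_0,\mathcal M_k)=O(k^{-r})$ with $r>0$, that is, $J(\theta_0)<\infty$.

**A4** There are $c_0,\epsilon_0>0$ such that $L(\theta)-L(\theta_0)\ge c_0\widetilde\pi^2_{\mathbb P}(\theta,\theta_0)$ whenever $\|\theta-\theta_0\|\le\epsilon_0$.

**Theorem 3.1.** *Let $\widehat\theta$ be given by (3), and assume A1–A3.*

*(a) $\pi_{\mathbb P}^2(\widehat\theta,\theta_0)=O_{\mathbb P}(\lambda_n+\epsilon_n)$.*

*(b) If A4 also holds and $\epsilon_n=O(\lambda_n)$, then $\widetilde\pi^2_{\mathbb P}(\widehat\theta,\theta_0)=O_{\mathbb P}(\lambda_n)$.*

**Remark 3.1 (Comments on assumptions).** A1–A4 all follow from the hypotheses of Theorem 3.3 in Boente and Valdora (2023). We do not need their identifiability condition, the differentiability of $\psi$, or the smoothness of the basis. Part (a) also dispenses with A4, which they verify only for bounded covariates.

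**Remark 3.2 (The sieve estimator has to be modified).** Take $\mathcal M_k=\operatorname{span}\{B_1,\dots,B_k\}$ with a deterministic $k\le n$, and $w\equiv1$.

- If $X=\pm\sigma B_{k+1}$ with equal probabilities and $\theta_0=(0,R(k+1)^{-r}B_{k+1})$, every sieve fit is constant. The loss is then at least of order $k^{-2r}$.
- If $X$ is uniform on $\{\sigma B_1,\dots,\sigma B_k\}$ and $\theta_0=0$, the fit reproduces the cell frequencies (as a limit, if the infimum is not attained). The risk is then at least of order $k/n$.

Hence the maximal risk of the unpenalized estimator is at least of order $n^{-2r/(2r+1)}$.

### 3.2 The exact minimax risk

For $c\in\Theta$, let
$$W_c=\mathbb E[H'(\eta_c(X))^2UU^\top],\qquad I_c=\mathbb E[F'(\eta_c(X))UU^\top].$$
With $\Omega$ ranging over nonnegative operators of finite rank, define
$$\Phi(W,I,\varrho)=\sup_{\operatorname{tr}\Omega\le\varrho}\operatorname{tr}[WM(\Omega,I)],\qquad \mathcal R_n(P_X)=\sup_{c\in\Theta}\Phi(W_c,I_c,\varrho_c).\tag{5}$$
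The supremum thus runs over Gaussian priors whose mean $c$ and covariance $\Omega$ share the budget $\|c\|_r^2+\operatorname{tr}\Omega\le R^2$. We compare (5) with the minimax risk for clean data,
$$\mathcal R_n^*(P_X)=\inf_{\widehat g}\sup_{\theta_0\in\Theta}\mathbb E\int[\widehat g-H(\eta_{\theta_0})]^2\,dP_X ,$$
where $\widehat g$ is any estimated function and may depend on $P_X$.

**Theorem 3.2.** *There are a universal constant $C_0$ and a constant $C=C(r,R)$ with the following property. Let $P_X$ be any law with $\mathbb E\|X\|^2<\infty$. Let $0<\gamma\le1/10$, $\tau\ge1$ and $n\ge1/\gamma$, and put*
$$\zeta=\mathbb E\,\|Z\|^2\mathbb 1_{\{\|Z\|>\tau\}},\qquad \Delta=\frac{\log n}{n}+\zeta .$$
*Then, for both choices of $H$,*

*(a)* $\displaystyle\ \sup_{\theta_0\in\Theta}\sup_Q\mathbb E\,\pi_H^2(\widehat\theta_{\gamma,\tau},\theta_0)\le e^{C_0\gamma}\,\mathcal R_n(P_X)+(e^\tau/\gamma)^C(\Delta+\epsilon)$*;*

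*(b)* $\ \mathcal R_n^*(P_X)\ge e^{-C_0\gamma}\,\mathcal R_n(P_X)-(e^\tau/\gamma)^C\Delta$.

Suppose that $\mathbb E\exp(s\|X\|^2)<\infty$ for some $s>0$, as holds for all bounded and all Gaussian covariates. Taking $\gamma=1/\log n$ and $\tau=(\log n)^{2/3}$ gives
$$\mathcal R_n^*(P_X)=(1+o(1))\,\mathcal R_n(P_X)+O(n^{-1+o(1)}).\tag{6}$$
The corresponding estimator, denoted $\widehat\theta^\star$, uses neither $P_X$ nor $\epsilon$.

### 3.3 Explicit constants

The first corollary concerns $\widetilde\pi_{\mathbb P}$, the loss in (2). The case $a=2$ is the process used in the simulations of Boente and Valdora (2023).

**Corollary 3.3.** *Let $X=\sum_jj^{-a/2}\xi_jB_j$, with $a>1$ and independent standard normal $\xi_j$. Let $H=\mathrm{id}$ and $m=r+a/2$. Then*
$$\mathcal R_n^*(P_X)\sim\max_{0\le t\le R}\ \big\{(2m+1)(R^2-t^2)\big\}^{\frac1{2m+1}}\Big\{\frac{m}{(m+1)\,n\,F'(t)}\Big\}^{\frac{2m}{2m+1}} .$$
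*The maximizer is unique, and it equals $0$ if and only if $mR^2\le2$. The estimator $\widehat\theta^\star$ attains this risk whenever $\epsilon_n=O(n^{-b})$ for some $b>2m/(2m+1)$.*

The value at $t=0$ is Pinsker's bound with noise variance $4$. It is therefore the correct answer exactly when $mR^2\le2$.

We now let the covariate law vary. For $0<x\le1$, let $v(x)$ be the root in $[1/2,1)$ of $16v(1-v)^3=x^{2r}$, and put
$$V_r=\int_0^1v(x)\,dx=\frac12+\int_{1/2}^1\{16v(1-v)^3\}^{1/(2r)}dv .$$

**Corollary 3.4.** *Let $\mathcal P$ be a class of laws with $\mathbb E\|X\|^2\le\sigma^2$ over which $\|X\|^2$ is uniformly integrable. Assume that it contains all laws with $\|X\|=\sigma$ almost surely. If $\epsilon_n=o(\lambda_n)$, then*
$$\inf_{\widehat p}\ \sup_{P_X\in\mathcal P,\ \theta_0\in\Theta,\ Q}\ \mathbb E\int[\widehat p-F(\eta_{\theta_0})]^2dP_X\ \sim\ \frac{V_r^{r/(r+1)}}4\Big(\frac{(r+1)\sigma R}{4}\Big)^{\frac1{r+1}}\,n^{-\frac{2r+1}{2r+2}} .$$

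For $r=1$ we have $V_1=1/3+\pi/8$, and the constant is approximately $0.1506\sqrt{\sigma R}$. The least favourable covariance has an unusual spectrum. The variance of $\langle X,B_j\rangle$ increases with $j$ up to an index of order $n^{1/(2r+2)}$ and vanishes afterwards.

**Remark 3.3 (Contamination).** The rate in Corollary 3.4 is unattainable if $\epsilon_n/\lambda_n\to\infty$. Let $X=\sigma B_1$ with probability $\epsilon$ and $X=\sigma B_2$ otherwise. The parameters $(0,\pm RB_1)$ give laws at total variation distance at most $\epsilon$, so their gross-error neighbourhoods intersect. Their squared $\pi_{\mathbb P}$-distance is of order $\epsilon$.

## 4 Conclusion

The exponent $2r/(2r+1)$ is not the limit for robust functional logistic regression. Penalizing the same criterion yields $(2r+1)/(2r+2)$, which cannot be improved under a second-moment condition. For a given light-tailed covariate law, the minimax risk is described to first order by (5), provided that this quantity dominates the remainder in (6).

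Our estimators use $r$, and the sharp one also uses $R$. The latter involves a very large number of cells, so it establishes attainability and is not a practical algorithm. We do not claim that the contamination level allowed in Corollary 3.3 is the largest possible for Gaussian covariates.

## A Appendix

We write $P$ for the law of a clean observation, $P_n$ for the empirical measure of the sample before contamination, and $n_o$ for the number of outliers. Put $\eta_0=\eta_{\theta_0}$ and $p_0=F(\eta_0)$.

Constants may change from line to line. The constant $C_0$ is universal, and $A$ denotes a factor bounded by $(e^\tau/\gamma)^{C(r,R)}$. In Lemmas A.1 and A.2 and in Section A.2, $C$ depends only on $\rho$ and $r$. A scalar added to an operator stands for a multiple of $\mathrm{Id}$.

Since $|(\log F')'|\le1$, both choices of $H$ satisfy
$$e^{-|s|}\le H'(t+s)/H'(t)\le e^{|s|}.\tag{7}$$

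### A.1 Some preliminary results

**Lemma A.1.** *Assume A1 and $0\le w\le1$, and let $f_\theta=w\,[\phi(y,\eta_\theta)-\phi(y,\eta_0)]$. There is a constant $C_\rho$ such that*
$$|f_\theta|\le C_\rho,\qquad |f_\theta-f_{\theta'}|\le C_\rho w|\eta_\theta-\eta_{\theta'}|,\qquad Pf_\theta^2\le C_\rho Pf_\theta,\qquad \pi^2_{\mathbb P}(\theta,\theta_0)\le C_\rho Pf_\theta .$$
*Moreover, $s\mapsto Pf_{\theta_0+sh}$ is nondecreasing on $[0,\infty)$ for every $h$.*

*Proof.* Differentiation gives $\partial_t\phi(y,t)=(F(t)-y)\nu(t)$, where
$$\nu=\psi(-\log F)(1-F)+\psi(-\log(1-F))F .$$
We have $A_0F'\le\nu\le\|\psi\|_\infty$ and $\int\nu=2\|\rho\|_\infty$, which proves the first two bounds.

If $y$ is Bernoulli with mean $F(t_0)$, then $\phi(y,t)-\phi(y,t_0)$ has mean
$$D=\int_{t_0}^t(F(s)-F(t_0))\nu(s)\,ds\ \ge\ \frac{A_0}2(F(t)-F(t_0))^2 .$$
This gives the fourth bound and the monotonicity.

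Its variance is $F'(t_0)V^2$, where $V=|\int_{t_0}^t\nu|$. At least half of $V$ comes from points with $|s-t_0|\ge u:=V/(2\|\psi\|_\infty)$. At such points (7) gives $|F(s)-F(t_0)|\ge ue^{-u}F'(t_0)$. As $u\le\|\rho\|_\infty/\|\psi\|_\infty$, we obtain $F'(t_0)V^2\le CD$. The third bound follows because $D\le 2\|\rho\|_\infty$ and $w^2\le w$. ∎

**Lemma A.2.** *Assume A1 and A2. For $R\ge J(\theta_0)$, the nonnegative variable $\Xi_R=\sup_{J(\theta)\le R}(Pf_\theta-2P_nf_\theta)$ satisfies*
$$\mathbb E\,\Xi_R\le C(\sigma_wR)^{1/(r+1)}\lambda_n .$$

*Proof.* *Step 1: entropy.* We first follow Lorentz (1966). Let $k=2^l$, let $\theta^{(j)}$ be the projection of $\theta$ on $\mathbb R\times\mathcal M_{2^j}$, and put $\theta^{(-1)}=0$. If $J(\theta)\le R$, then $\theta^{(j)}-\theta^{(j-1)}$ lies in a ball of radius $CR2^{-jr}$ of a fixed space of dimension at most $2^{j+1}$. That ball has an $R2^{-lr}2^{j-l}$-net of log-cardinality at most $C2^j(l-j+1)$. Summing over $0\le j\le l$ shows that $e^{Ck}$ balls of $\mathbb H$ of radius $CRk^{-r}$ cover $\{J\le R\}$.

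Now let $\|h\|_n^2=P_n(w\eta_h^2)$ and $\widehat\sigma^2=P_n(w\|Z\|^2)$. With independent standard normal $\xi_i$, the process $h\mapsto n^{-1/2}\sum_i\xi_iw(X_i)^{1/2}\eta_h(X_i)$ has canonical metric $\|\cdot\|_n$. Its expected supremum over the unit ball of $\mathbb H$ is at most $\widehat\sigma$. Sudakov's inequality (Ledoux and Talagrand, 1991) bounds $u\sqrt{\log N(u)}$, where $N$ is the covering number, by a constant times this expected supremum. So $e^{Ck}$ balls of $\|\cdot\|_n$-radius $\widehat\sigma k^{-1/2}$ cover the unit ball.

Composing the two coverings and using Lemma A.1, the class $\{f_\theta:J(\theta)\le R\}$ satisfies, in $L^2(P_n)$,
$$\log N(u)\le C(\widehat\sigma R/u)^{2/(2r+1)},\qquad u>0.\tag{8}$$

*Step 2: chaining.* We use the offset method of Liang et al. (2015). For $f=f_\theta$, put $g=2f-f^2/(2C_\rho)$. Then $|g|\le3|f|$, and the class of these $g$ also satisfies (8). By Lemma A.1,
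$$Pf-2P_nf\le(P-P_n)g-\frac{(P+P_n)f^2}{2C_\rho}.$$
Let $s=1/(18C_\rho)$. Symmetrization with an independent sample and random signs $\varepsilon_i$ gives
$$\mathbb E\,\Xi_R\le2\,\mathbb E\sup_g\Big\{\frac1n\sum_i\varepsilon_ig(y_i,X_i)-sP_ng^2\Big\}.$$

Condition on the sample, and approximate each $g$ by an element $g^\circ$ of a $u$-net. Then $P_ng^2\ge P_n(g^\circ)^2/2-u^2$. Since $\mathbb E\exp\{s\sum_i\varepsilon_ig_i^\circ-s^2\sum_i(g_i^\circ)^2/2\}\le1$, the net contributes at most $\log N(u)/(sn)$. Dudley's entropy integral controls the differences $g-g^\circ$. The conditional expectation is therefore at most
$$C\Big\{u^2+\frac1n\Big(\frac{\widehat\sigma R}u\Big)^{\frac2{2r+1}}+\frac1{\sqrt n}\int_0^u\Big(\frac{\widehat\sigma R}{t}\Big)^{\frac1{2r+1}}dt\Big\}.$$
For $u^2=(\widehat\sigma R)^{1/(r+1)}\lambda_n$, each term is at most $Cu^2$. Jensen's inequality finishes the proof. ∎

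**Lemma A.3.** *Let $W,I,W',I'$ be bounded nonnegative operators, and let $\varrho\le R^2$.*

*(a) Let $W\preceq KI$ and $\operatorname{tr}\Omega\le\varrho$. Obtain $\Omega'$ from $\Omega$ by setting to zero the eigenvalues larger than $\omega$. Then*
$$\operatorname{tr}[WM(\Omega,I)]\le\operatorname{tr}[WM(\Omega',I)]+\frac{KR^2}{n\omega}.$$

*(b) If $W\preceq KI$, $W\preceq aW'+\Lambda$ and $I'\preceq aI+\Lambda$, with $a\ge1+\gamma$ and $\Lambda\ge0$, then*
$$\Phi(W,I,\varrho)\le a^2\Phi(W',I',\varrho)+(1+K/\gamma)R^2\Lambda .$$

*(c) In finite dimension, let $\Omega$ attain $\Phi(W,I,\varrho)$. Put $M=M(\Omega,I)$ and $N=(\mathrm{Id}+n\Omega I)^{-1}$. Then, whenever $|h|^2\le\varrho$,*
$$n\operatorname{tr}[WMIM]+\|Nh\|_W^2\le\operatorname{tr}[WM].$$

*Proof.* For any $\Omega$, with $M$ and $N$ defined as in (c), we have
$$M=N\Omega,\qquad N=\mathrm{Id}-nMI,\qquad M\preceq\Omega,\qquad nI^{1/2}MI^{1/2}\preceq\mathrm{Id}.\tag{9}$$
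If $M'$ and $N'$ correspond to another operator $\Omega'$, then
$$M-M'=N\big[\Omega(\mathrm{Id}+nI\Omega')-(\mathrm{Id}+n\Omega I)\Omega'\big]N'^\top=N(\Omega-\Omega')N'^\top.\tag{10}$$
Hence the derivative of $M$ in a direction $\dot\Omega$ is $N\dot\Omega N^\top$. In particular, $M$ increases with $\Omega$.

(a) By (10), $M-M'$ has rank at most $R^2/\omega$. It lies between $0$ and $M$, so (9) gives $\operatorname{tr}[I(M-M')]\le R^2/(n\omega)$. Now use $W\preceq KI$.

(b) Apply (a) with $\omega=\gamma/(n\Lambda)$. Since $n\Lambda\Omega'\preceq\gamma$,
$$\mathrm{Id}+n\Omega'^{1/2}I'\Omega'^{1/2}\preceq a\,(\mathrm{Id}+n\Omega'^{1/2}I\Omega'^{1/2}),$$
so $M(\Omega',I)\preceq aM(\Omega',I')$. Therefore $\operatorname{tr}[WM(\Omega',I)]\le a^2\operatorname{tr}[W'M(\Omega',I')]+\Lambda R^2$.

(c) The derivative at $\Omega$ towards $hh^\top$ is nonpositive, so $\|Nh\|_W^2\le\operatorname{tr}[WN\Omega N^\top]$. By (9), $N\Omega N^\top=M-nMIM$. ∎

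**Lemma A.4.** *Let $|g|\le1$, with $g(x)=0$ when $\|z\|>\tau$, and let $n\ge1/\gamma$. Put $\Sigma=\mathbb E\,g^2(X)UU^\top$. Let $\widehat\Sigma=n^{-1}\sum_{i\le n_1}g^2(X_i)U_iU_i^\top$ be computed from the contaminated sample. There is a random variable $\Lambda\ge0$ such that*
$$\widehat\Sigma\preceq e^{C_0\gamma}\Sigma+\Lambda,\qquad \Sigma\preceq e^{C_0\gamma}\widehat\Sigma+\Lambda,\qquad \mathbb E\Lambda\le A\Big(\frac{\log n}n+\epsilon\Big).$$

*Proof.* Restoring the clean observations changes $\widehat\Sigma$ by at most $\tau^2n_o/n$ in operator norm. Deleting the coordinates of $U$ beyond $p=\lceil n^{1/r}\rceil$ changes $\Sigma$ and $\widehat\Sigma$ by at most $2\tau^2/n$. We may thus work with i.i.d. matrices $Y_i=g^2(X_i)U_iU_i^\top/\tau^2$ of order $p+1$, which satisfy $0\preceq Y_i\preceq\mathrm{Id}$.

We use two facts from Tropp (2012, Lemmas 3.4 and 5.8). Independent symmetric matrices $S_i$ satisfy $\mathbb E\operatorname{tr}\exp(\sum_iS_i)\le\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{S_i})$. Also, $\log\mathbb Ee^{sY_i}\preceq(e^s-1)\mathbb EY_i$ for every real $s$. Including a deterministic summand, we get
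$$\mathbb E\operatorname{tr}\exp\Big(s\sum_{i\le n_1}Y_i-(e^s-1)\,n_1\mathbb EY_1\Big)\le p+1 .$$
So the positive part of the largest eigenvalue of the exponent has mean at most $\log(p+2)$. Take $s=\pm\gamma$ and use $1-2\gamma\le n_1/n\le1$. ∎

The last lemma is the familiar calculation of Pinsker (1980).

**Lemma A.5.** *Let $T\succeq0$ be trace class with eigenvalues $t_j$, and let $\iota,\kappa>0$. Let $\omega_j\ge0$ be finitely supported with $\sum_j\omega_j\le\varrho$. Then*
$$\sum_j\frac{t_j\omega_j}{1+n\iota t_j\omega_j}\le\Phi(T,\iota T,\varrho)\le\kappa^2\varrho+\frac1{n\iota}\sum_j\Big(1-\frac\kappa{\sqrt{t_j}}\Big)_+^2 .$$

*Proof.* Work in an eigenbasis of $T$. The lower bound corresponds to $\Omega=\operatorname{diag}(\omega_j)$.

For the upper bound, let $h\sim N(0,\Omega)$, and observe each $h_j$ with independent normal noise of variance $1/(n\iota t_j)$. The Bayes risk in $\|\cdot\|_T^2$ is $\operatorname{tr}[TM(\Omega,\iota T)]$. Multiplying the $j$th observation by $v_j=(1-\kappa/\sqrt{t_j})_+$ has risk $\sum_jt_j(1-v_j)^2\Omega_{jj}+\sum_jv_j^2/(n\iota)$. Finally, $t_j(1-v_j)^2\le\kappa^2$. ∎

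### A.2 Proof of Theorem 3.1

Let $R_0=\max(1,J(\theta_0))$ and $\widehat J=J(\widehat\theta)$. Put
$$\Xi=\lambda_n^{-1}\sum_{j\ge0}\frac{\Xi_{2^jR_0}}{2^jR_0}.$$
Since $1/(r+1)<1$, Lemma A.2 gives $\mathbb E\,\Xi\le C\sigma_w^{1/(r+1)}$. Choosing the smallest $j$ with $2^jR_0\ge\widehat J$ gives
$$Pf_{\widehat\theta}-2P_nf_{\widehat\theta}\le2\lambda_n\Xi\,(\widehat J+R_0).$$
By (3), $P_nf_{\widehat\theta}\le\lambda_n(R_0^2-\widehat J^2)+2C_\rho n_o/n$. Combining these with $2ab\le a^2+b^2$ yields
$$Pf_{\widehat\theta}+\lambda_n\widehat J^2\le\lambda_n(3R_0^2+2\Xi^2)+4C_\rho n_o/n .$$
Part (a) follows from Lemma A.1.

If $\epsilon_n=O(\lambda_n)$, the same inequality gives $\|\widehat\theta\|\le\widehat J=O_{\mathbb P}(1)$. Let $s=\min(1,\epsilon_0/\|\widehat\theta-\theta_0\|)$, so that $1/s=O_{\mathbb P}(1)$. By A4 and the monotonicity in Lemma A.1,
$$c_0s^2\,\widetilde\pi_{\mathbb P}^2(\widehat\theta,\theta_0)\le Pf_{\theta_0+s(\widehat\theta-\theta_0)}\le Pf_{\widehat\theta}=O_{\mathbb P}(\lambda_n).$$
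This proves (b). ∎

We record a variant for later use. With $\mathcal M_k=\operatorname{span}\{B_1,\dots,B_k\}$ we have $\Theta\subset\{J\le R\}$. If $\theta_0\in\Theta$, a minimizer $\bar\theta$ of $L_n$ over $\Theta$ satisfies $Pf_{\bar\theta}\le\Xi_R+4C_\rho n_o/n$. Hence
$$\mathbb E\,\pi_{\mathbb P}^2(\bar\theta,\theta_0)\le C\{(\sigma_wR)^{1/(r+1)}\lambda_n+\epsilon\}.\tag{11}$$

### A.3 Proof of Theorem 3.2

Let $W_c^\tau$, $I_c^\tau$ and $\ell(\theta)$ be defined like $W_c$, $I_c$ and $\pi_H^2(\theta,\theta_0)$, with the expectation restricted to $\{\|Z\|\le\tau\}$. On this set, $F'(\eta_\theta)\ge1/K$ for all $\theta\in\Theta$. Consequently
$$W_c^\tau\preceq KI_c^\tau,\qquad K^{-1}\widehat I\preceq\widehat W\preceq K\widehat I .$$
Note also that $\log|\mathcal C|\le(k_0+1)\log(1+4R\tau\sqrt{k_0+1}/\delta)\le A$.

**Proof of (a).** Fix $c_*\in\mathcal C$ with $\theta_0\in\Theta_{c_*}$. In Steps 1 and 2 we write $c=c_*$.

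*Step 1: linearization.* Let $h_0$ be the orthogonal projection of $\theta_0-c$ on $\mathcal E$. Then $|h_0|^2\le\varrho_c$ and $|U_i^\top h_0|\le\delta$ for $i\in\mathcal T$. It follows that $d_i'(U_i^\top h_0)=p_0(X_i)-y_i$. By (7), $d_i''/F'(\eta_c(X_i))\in[e^{-\delta},e^\delta]$ on the whole line.

The first-order condition for $\widetilde a$ and the mean value theorem give
$$\widetilde h=n\widehat\Omega\,[S-\bar I(\widetilde h-h_0)],\qquad S=\frac1n\sum_{i\in\mathcal T}(y_i-p_0(X_i))U_i,$$
for some $\bar I$ with $e^{-\delta}\widehat I\preceq\bar I\preceq e^\delta\widehat I$. Let $h^*$ solve the same equation with $\widehat I$ in place of $\bar I$. If $M$ and $N$ correspond to $(\widehat\Omega,\widehat I)$, then (9) gives
$$h^*-h_0=nMS-Nh_0 .$$

The difference $v=\widetilde h-h^*$ equals $n\widehat\Omega u$, where $u=(\widehat I-\bar I)(h^*-h_0)-\bar Iv$. Hence $v^\top u\ge0$, which implies
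$$e^{-\delta}\|v\|_{\widehat I}^2\le(e^\delta-1)\|v\|_{\widehat I}\,\|h^*-h_0\|_{\widehat I}.$$
Thus $\|v\|_{\widehat W}\le2K\delta\|h^*-h_0\|_{\widehat W}\le\gamma\|h^*-h_0\|_{\widehat W}$. Projection on the convex set $\Theta_c$ does not increase the distance to $\theta_0$, so
$$\|\widehat\theta_c-\theta_0\|_{\widehat W}\le(1+\gamma)\|nMS-Nh_0\|_{\widehat W}.\tag{12}$$

*Step 2: the risk in the correct cell.* Condition on the covariates, on the positions of the outliers and on their responses. Write $S=S'+S''$, where $S''$ collects the outliers.

The vector $S'$ is centred, with covariance at most $e^\delta\widehat I/n$. By Lemma A.3(c), the conditional mean of $\|nMS'-Nh_0\|_{\widehat W}^2$ is at most $e^\delta\operatorname{tr}[\widehat WM]$.

For $u\in\mathcal E$, the Cauchy–Schwarz inequality gives $|u^\top S''|\le(Kn_o/n)^{1/2}\|u\|_{\widehat I}$. Together with (9), this gives $\|nMS''\|_{\widehat W}^2\le K^2n_o/n$. Inserting both bounds in (12), and using $(a+b)^2\le(1+\gamma)a^2+(1+1/\gamma)b^2$, we obtain
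$$\mathbb E\|\widehat\theta_c-\theta_0\|_{\widehat W}^2\le e^{C_0\gamma}\,\mathbb E\,\Phi(\widehat W,\widehat I,\varrho_c)+A\epsilon .$$

Apply Lemma A.4 to $\widehat W$ and to $\widehat I$, and let $\Lambda$ be the larger of the two variables. Lemma A.3(b) gives
$$\Phi(\widehat W,\widehat I,\varrho_c)\le e^{C_0\gamma}\Phi(W_c^\tau,I_c^\tau,\varrho_c)+A\Lambda .$$
Both $\widehat\theta_c$ and $\theta_0$ belong to $\Theta_c$, so by (7),
$$\ell(\widehat\theta_c)\le e^{2\delta}\|\widehat\theta_c-\theta_0\|^2_{W_c^\tau}\le e^{C_0\gamma}\|\widehat\theta_c-\theta_0\|_{\widehat W}^2+A\Lambda .$$
Altogether,
$$\mathbb E\,\ell(\widehat\theta_{c})\le e^{C_0\gamma}\Phi(W_c^\tau,I_c^\tau,\varrho_c)+A\Big(\frac{\log n}n+\epsilon\Big).\tag{13}$$

*Step 3: the combination preserves the constant.* Condition on the first $n_1$ observations. Write $\ell_c=\ell(\widehat\theta_c)$, and use the subscript $*$ for $c_*$. Fix any $c\in\mathcal C$, and on $\{\|z\|\le\tau\}$ put
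$$q=q_{cc_*},\qquad D=H(\widehat\eta_c)-H(\widehat\eta_*),\qquad D_0=H(\eta_0)-H(\widehat\eta_*),\qquad q_0=\frac{D_0}{p_0-p_*}.$$
Let $g_c(y,x)$ be the summand in $\mathsf T(c,c_*)$. Its conditional mean given $X$ is
$$D^2-2DD_0\,q/q_0=(D-D_0)^2-D_0^2+2DD_0(1-q/q_0).$$

We claim that the last term is at most $3\gamma(D^2+D_0^2)$ in absolute value. It vanishes when $H=F$. When $H=\mathrm{id}$, we have $|D_0|\le2\delta$ and $q,q_0\in[4,K]$, and there are two cases.

- If $|D|\le\gamma$, then (7) gives $|1-q/q_0|\le e^{2\gamma}-1\le3\gamma$.
- If $|D|>\gamma$, the term is at most $K\delta|D|\le\gamma D^2$.

This proves the claim.

Next, $|g_c|\le\min(K^2,2K|D|)$ and $D^2\le2(D-D_0)^2+2D_0^2$. Hence
$$Pg_c\ge(1-6\gamma)\ell_c-(1+9\gamma)\ell_*,\qquad Pg_c^2\le8K^2(\ell_c+\ell_*).$$
Let $s=\gamma/(8K^2)$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives
$$Pe^{-sg_c}\le\exp\{-s[(1-7\gamma)\ell_c-(1+10\gamma)\ell_*]\}.$$
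Each outlier changes $\mathsf T(c,c_*)$ by at most $2K^2/n_2$. Summing the exponential moments over $c$ and applying Jensen's inequality, we get
$$\mathbb E\max_c\big\{(1-7\gamma)\ell_c-(1+10\gamma)\ell_*-\mathsf T(c,c_*)\big\}\le\frac{\log|\mathcal C|}{sn_2}+2K^2\epsilon .$$

Bound the maximum below by the $\mu$-average, and use (4) with $c'=c_*$. We also have $\ell(\widehat\theta_{\gamma,\tau})\le\sum_c\mu_c\ell_c$, by convexity when $H=\mathrm{id}$ and because $\mu$ is a point mass when $H=F$. With (13), this yields
$$\mathbb E\,\ell(\widehat\theta_{\gamma,\tau})\le e^{C_0\gamma}\sup_{c\in\Theta}\Phi(W_c^\tau,I_c^\tau,\varrho_c)+A\Big(\frac{\log n}n+\epsilon\Big).\tag{14}$$

*Step 4: removing the truncation.* We have $W_c^\tau\preceq W_c$ and $I_c\preceq I_c^\tau+\zeta$. By Lemma A.3(b), the supremum in (14) is at most $(1+\gamma)^2\mathcal R_n(P_X)+A\zeta$. Since $\widehat\theta_{\gamma,\tau}\in\Theta$, the set $\{\|Z\|>\tau\}$ contributes at most $4R^2\zeta$ to the loss. This proves (a).

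**Proof of (b).** We use the van Trees inequality (Gill and Levit, 1995), which Belitser and Levit (1995) applied to Pinsker's bound.

Fix $c\in\Theta$ and $\Omega$ with $\operatorname{tr}\Omega\le\varrho_c$. Put
$$s=\frac{\gamma}{\tau\max(R,1)},\qquad \omega=\frac{s^2R^2}{4n\Delta},$$
and let $\Omega'$ be as in Lemma A.3(a). Since $W_c\preceq W_c^\tau+\zeta$ and $W_c^\tau\preceq KI_c$,
$$\operatorname{tr}[W_cM(\Omega,I_c)]\le\operatorname{tr}[W_c^\tau M(\Omega',I_c)]+A\Delta.\tag{15}$$

Consider the prior $\theta=(1-s)(c+\Omega'^{1/2}\xi)$, where $\xi$ is standard normal on the range of $\Omega'$. If $\|z\|\le\tau$, then $\eta_\theta(x)-\eta_c(x)$ is normal, with absolute mean and standard deviation both at most $\gamma$. By (7),
$$\mathbb EH'(\eta_\theta(x))\ge e^{-C_0\gamma}H'(\eta_c(x)),\qquad \mathbb EF'(\eta_\theta(x))\le e^{C_0\gamma}F'(\eta_c(x)).$$
In particular, $\mathbb EI_\theta\preceq e^{C_0\gamma}I_c+\zeta$.

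Let $\mathcal S$ be the gradient in $\xi$ of the joint log-density of $\xi$ and the data. Since $n\zeta\omega\le\gamma$, its covariance satisfies
$$\Sigma=\mathrm{Id}+n(1-s)^2\Omega'^{1/2}(\mathbb EI_\theta)\Omega'^{1/2}\preceq e^{C_0\gamma}(\mathrm{Id}+n\Omega'^{1/2}I_c\Omega'^{1/2}).$$

Let $\widehat g$ be an estimator. On $\{\|z\|\le\tau\}$ we may clip it to $[H(-R\tau),H(R\tau)]$ without increasing its risk on $\Theta$. For such $x$, integration by parts gives
$$\mathbb E\big[(\widehat g(x)-H(\eta_\theta(x)))\,\mathcal S\big]=b_x,\qquad b_x=(1-s)\,\mathbb EH'(\eta_\theta(x))\,\Omega'^{1/2}U(x).$$
By Cauchy–Schwarz, the mean squared error at $x$ is at least $b_x^\top\Sigma^{-1}b_x$. Integrating in $x$,
$$\mathbb E\int_{\|z\|\le\tau}[\widehat g-H(\eta_\theta)]^2dP_X\ge e^{-C_0\gamma}\operatorname{tr}[W_c^\tau M(\Omega',I_c)].\tag{16}$$

It remains to discard the event $\theta\notin\Theta$. The function $\xi\mapsto|c+\Omega'^{1/2}\xi|$ is $\sqrt\omega$-Lipschitz and has mean at most $R$. Gaussian concentration gives
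$$\mathbb P(\theta\notin\Theta)\le\exp\{-s^2R^2/(2\omega)\}\le n^{-2}.$$
The integral in (16) is at most $\tau^2(R+|\theta|)^2$, and $\mathbb E|\theta|^4\le C_0R^4$. So this event contributes at most $A/n$ to the left side of (16). Its complement contributes at most the maximal risk of $\widehat g$ over $\Theta$. Combining (15) and (16), and taking the supremum over $(c,\Omega)$, proves (b). ∎

### A.4 Proof of Corollaries 3.3 and 3.4

Let $T=\mathbb EUU^\top$, with rows and columns indexed from $0$.

*Proof of Corollary 3.3.* Here $W_c=T=\operatorname{diag}(1,(j^{-2m})_{j\ge1})$. Put
$$\mathsf P(\varrho,\iota)=\{(2m+1)\varrho\}^{\frac1{2m+1}}\Big\{\frac m{(m+1)n\iota}\Big\}^{\frac{2m}{2m+1}},\qquad k^{2m+1}=\frac{(m+1)(2m+1)}m\,\varrho n\iota .$$
Apply the upper bound of Lemma A.5 with $\kappa=k^{-m}$, and bound the sum by an integral. For every $0\preceq T''\preceq T$, this gives
$$\Phi(T'',\iota T'',\varrho)\le\mathsf P(\varrho,\iota)+1/(n\iota).\tag{17}$$
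The lower bound, with $\omega_j$ proportional to $j^m(k^m-j^m)_+$, gives $\Phi(T,\iota T,\varrho)\ge(1-o(1))\mathsf P(\varrho,\iota)$ for fixed $\varrho$ and $\iota$. For $c=(t,0)$ we have $I_c=F'(t)T$. Therefore
$$\mathcal R_n(P_X)\ge(1-o(1))\max_{0\le t\le R}\mathsf P(R^2-t^2,F'(t)).$$

For the converse, take any $c\in\Theta$. Write $\eta_c=\alpha+b\xi$, with $\xi$ standard normal and $\alpha^2+b^2\le\|c\|_r^2$. By the product formula for $\cosh$, the function
$$s\mapsto F'(\sqrt s)=\frac14\prod_{j\ge1}\Big(1+\frac s{\pi^2(2j-1)^2}\Big)^{-2}$$
is decreasing and log-convex. Jensen's inequality gives $\iota:=\mathbb EF'(\eta_c)\ge F'(\|c\|_r)$.

Decompose $U=U'+U''$, where $U'=\mathbb E[U\mid\eta_c]$ is affine in $\xi$, and $U''$ is centred and independent of $\eta_c$. Let $T'$ and $T''$ be their second-moment operators. Then $T=T'+T''$ and $I_c=I'+\iota T''$, where $I'=\mathbb E[F'(\eta_c)U'U'^\top]$ has rank at most two. Restricting this expectation to $|\xi|\le1$ shows that $T'\preceq C_RI'$, with $C_R$ depending only on $R$.

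Since $M(\Omega,I)$ decreases with $I$, (9) and (17) give
$$\operatorname{tr}[TM(\Omega,I_c)]\le C_R\operatorname{tr}[I'M(\Omega,I')]+\operatorname{tr}[T''M(\Omega,\iota T'')]\le\mathsf P(\varrho_c,F'(\|c\|_r))+O(1/n),$$
uniformly in $c$ and in $\Omega$ with $\operatorname{tr}\Omega\le\varrho_c$. This identifies $\mathcal R_n(P_X)$. The assertions about $\mathcal R_n^*$ and $\widehat\theta^\star$ follow from Theorem 3.2.

Finally, $s\mapsto\log(R^2-s)-2m\log F'(\sqrt s)$ is strictly concave, with slope $m/2-1/R^2$ at zero. This gives the uniqueness and the threshold. ∎

*Proof of Corollary 3.4.* Now $H=F$. We have $W_c^\tau\preceq I_c^\tau/4$ and $I_c^\tau\preceq T/4$, and likewise without truncation. Also,
$$\operatorname{tr}[IM(\Omega,I)]=n^{-1}\operatorname{tr}\big[\mathrm{Id}-(\mathrm{Id}+n\Omega^{1/2}I\Omega^{1/2})^{-1}\big]$$
increases with $I$. So the supremum in (5) is attained at $c=0$, and
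$$\sup_{c\in\Theta}\Phi(W_c^\tau,I_c^\tau,\varrho_c)\le\tfrac1{16}\Phi(T,T/4,R^2)=\mathcal R_n(P_X).\tag{18}$$

*Step 1: a scalar problem.* Define the nonincreasing function
$$\Psi(x)=\sup_{0\le v<1}\Big\{v^2-\frac{x^{2r}}{16(1-v)^2}\Big\}_+ .$$
It vanishes for $x\ge1$. For $0<x<1$, differentiation shows that the supremum is attained at $v=v(x)$. Hence $\Psi=v-2v(1-v)$ and $x\Psi'(x)=-2rv(1-v)$. Let $D_r=\int_0^1v(1-v)\,dx$. Integration by parts gives
$$\int_0^1\Psi=2rD_r,\qquad V_r=2(r+1)D_r .$$
Define the real number $k$ by $k^{r+1}=\sigma R\sqrt n/(8D_r)$. The right side of the corollary is then $V_rk/(4n)$.

*Step 2: upper bound.* Let $t_0\ge t_1\ge\dots$ be the eigenvalues of $T$. Ky Fan's maximum principle gives $\sum_{i\ge j}t_i\le\sum_{i\ge j}T_{ii}$. Summation by parts then gives
$$\sum_{j\ge1}j^{2r}t_j\le\sum_{j\ge1}j^{2r}T_{jj}=\mathbb E\|X\|^2\le\sigma^2 .$$
By the definition of $\Psi$, for $j\ge1$,
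$$\Big(1-\frac\kappa{\sqrt{t_j}}\Big)_+^2\le\Psi(j/k)+\frac{j^{2r}t_j}{16\kappa^2k^{2r}} .$$
Apply Lemma A.5 with $\kappa^2=\sigma/(2R\sqrt n\,k^r)$. For every $P_X\in\mathcal P$,
$$\mathcal R_n(P_X)\le\frac{\kappa^2R^2}{16}+\frac{\sigma^2}{64n\kappa^2k^{2r}}+\frac{1+2rD_rk}{4n}=\frac{V_rk+1}{4n}.$$

On $\{\|z\|\le\tau\}$, predict with $\widehat\theta_{\gamma,\tau}$. On the complement, predict with the estimator $\bar\theta$ of (11) for the weight $w=\mathbb 1_{\{\|z\|>\tau\}}$, for which $\sigma_w^2=\zeta$. By (11), (14) and (18), the risk is at most
$$e^{C_0\gamma}\frac{V_rk+1}{4n}+C\big\{(R^2\zeta)^{1/(2r+2)}\lambda_n+\epsilon_n\big\}+A\Big(\frac{\log n}n+\epsilon_n\Big).$$
Divide by $\lambda_n$ and let $n\to\infty$. Then let $\gamma\to0$ and $\tau\to\infty$. By uniform integrability, $\zeta\to0$ uniformly over $\mathcal P$.

*Step 3: lower bound.* For $1\le j\le k$, put $v_j=v(j/k)$ and
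$$s_j=\frac{v_j(1-v_j)}{\sum_{1\le i\le k}v_i(1-v_i)} .$$
Let $X=\sigma\sum_{j\le k}\sqrt{s_j}\,\varepsilon_jB_j$ with independent random signs, so that $\|X\|=\sigma$. Then $T$ is diagonal, with $T_{jj}=\sigma^2s_jj^{-2r}$ for $1\le j\le k$. Take $\omega_j=R^2s_j$.

The denominator of $s_j$ is $(1+o(1))kD_r$, and $j^{2r}=16k^{2r}v_j(1-v_j)^3$. Therefore, uniformly in $j$,
$$\frac n4T_{jj}\omega_j=(1+o(1))\frac{v_j}{1-v_j}.$$
Lemma A.5 and (18) give
$$\mathcal R_n(P_X)\ge\frac{1-o(1)}{4n}\sum_{j\le k}v_j=(1-o(1))\frac{V_rk}{4n}.$$
Apply Theorem 3.2(b) with $\tau=\sqrt{1+\sigma^2}$, for which $\zeta=0$. Let $n\to\infty$ and then $\gamma\to0$. The bound persists under contamination, because $Q$ may equal the clean law. ∎
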